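\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rf}{\mathcal{R}^{\mathrm{full}}_T}
\newcommand{\Rq}{\mathcal{R}^{\mathrm{quant}}_T}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{#1}}\par\medskip}

\title{Quantum Bandit Feedback Attains the Full Information Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial online linear optimization in which the player makes one query per round to the loss. The query may be a superposition of actions, and the player pays its expected loss. With classical queries this is the bandit problem, whose regret can exceed the full information regret by a factor polynomial in the dimension $n$.

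We prove that for a quantum player this factor tends to one. For every finite decision set in $\R^n$ and every symmetric set of losses bounded by one, the minimax regret is at most the full information minimax regret plus $O(n^2T^{7/15}\log T)$. For the $n$ armed bandit this gives $\sqrt{2T\log n}+o(\sqrt T)$ in place of $\Theta(\sqrt{nT})$, and there is a polynomial advantage as soon as $T\ge n^{1+\varepsilon}$. Quantum memory between rounds is necessary for this. On the hypercube it is not: a linear time version of PolyExp, using only unentangled states, has regret $\frac32 n\sqrt T$ for every $T$ under $L_\infty$ losses.
\end{abstract}

\section{Introduction}
An Online Linear Optimization (OLO) game is given by a finite decision set $K\subset\R^n$ and a set of loss vectors $\LL=-\LL$, with $|x^\top l|\le G$ for all $x\in K$ and $l\in\LL$. An oblivious adversary fixes $l_1,\dots,l_T\in\LL$. If $q_t$ is the distribution of the player's action in round $t$, the expected regret is
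$$\mathcal R_T=\E\sum_{t=1}^T\sum_{x\in K}q_t(x)\,x^\top l_t-\min_{x\in K}\sum_{t=1}^Tx^\top l_t .$$
So that losses fit in a finite register, we assume that $G$ and all values $x^\top l$ are multiples of a precision $\delta$. None of our bounds depends on $\delta$. Our two examples are the \emph{hypercube} $K=\{0,1\}^n$ and the \emph{$n$ armed bandit} $K=\{e_1,\dots,e_n\}$. In both, $1/\delta$ is an integer and $\LL=[-1,1]^n\cap\delta\mathbb Z^n$, which is the $L_\infty$ assumption.

We compare three kinds of feedback.
\begin{enumerate}
\item \emph{Full information:} the vector $l_t$ is revealed after round $t$.
\item \emph{Bandit:} only the loss of the chosen action is revealed.
\item \emph{Quantum bandit:} the player applies, exactly once, the unitary
$$O_{l_t}\ket{x}\ket{a}=\ket{x}\ket{a+x^\top l_t},\qquad x\in K,\quad a\in\delta\mathbb Z/8G\mathbb Z .$$
Here $q_t$ is the distribution that a measurement of the action register would give at the time of the query. That measurement is not performed. Between queries, the player may apply any quantum operation to these registers and a workspace.
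\end{enumerate}
A quantum player who only submits basis states is an ordinary bandit player. Every query is paid for, and $l_t$ cannot be queried again after its round.

Write $\Rf$ and $\Rq$ for the minimax regrets in the first and third settings. A full information player can compute the action distribution of any quantum player from $l_1,\dots,l_{t-1}$. Hence $\Rf\le\Rq$.

The ratio between bandit and full information regret is known as the price of bandit information \cite{DHK}. For $n$ arms it has order $\sqrt{n/\log n}$ \cite{Auer,AB}. For the hypercube, Putta and Shetty \cite{PS} showed that the Exp2 distribution is a product of Bernoulli distributions. Their algorithm PolyExp has regret $O(n\sqrt T)$ with full information and $O(n^2\sqrt T)$ with bandit feedback. They suggested looking for a loss estimator designed for the hypercube.

\subsection{Our Contributions}
Our starting point is that the square root of a product distribution is a product \emph{state}. A linear loss rotates each qubit of this state by the loss of its own coordinate, so one query estimates all $n$ coordinates. This gives the full information rate on the hypercube (Theorem~\ref{thm:cube}).

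Our main result is that the price of bandit information vanishes on every decision set, including in the leading constant.

\begin{proposition}\label{prop:main}
For every game $(K,\LL)$ in which some loss is not constant on $K$,
$$\lim_{T\to\infty}\Rq/\Rf=1 .$$
\end{proposition}

Theorem~\ref{thm:main} is the quantitative form. Its error term is polynomial in $n$ and does not depend on $|K|$. The new tool is a \emph{quantum counter} (Lemma~\ref{lem:counter}). It adds up the losses of many actions at once, and both its exploration rate and its variance per round tend to zero.

Theorem~\ref{thm:mab} gives a better error term for $n$ arms. Theorem~\ref{thm:lower} shows that Proposition~\ref{prop:main} fails for players who keep no quantum state between rounds. The table lists the orders of the regret. The starred entry requires $T\ge\mathrm{poly}(n)$.
\begin{center}
\begin{tabular}{|l|c|c|}
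\hline
 & Hypercube & $n$ arms\\ \hline
Bandit \cite{PS,Auer,AB} & $n^2\sqrt T$ & $\sqrt{nT}$\\ \hline
Quantum bandit, no quantum memory & $n\sqrt T$ & $\sqrt{nT}$\\ \hline
Quantum bandit & $n\sqrt T$ & $\sqrt{T\log n}\ {}^{*}$\\ \hline
Full information & $n\sqrt T$ & $\sqrt{T\log n}$\\ \hline
\end{tabular}
\end{center}

\subsection{Relation to Previous Works}
Classical linear bandits are studied in \cite{DHK,AHR,BCK}. On subsets of $\{0,1\}^n$ with $L_\infty$ losses, the full information regret is $O(n\sqrt T)$ \cite{KWK}, while the bandit regret can be $\tilde\Omega(n^2\sqrt T)$ \cite{CHK}.

Most work on quantum bandits concerns a fixed reward distribution with coherent access to its randomness. Amplitude estimation \cite{BHMT} then gives faster best arm identification \cite{WYLC} and regret polylogarithmic in $T$ \cite{Wan,Liu}. These methods apply the same unitary many times, which is impossible when an adversary changes the loss every round.

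He et al.\ \cite{He} give a quantum algorithm for online convex optimization. It estimates gradients by Jordan's method \cite{Jordan}, using additional queries on a fine grid around the point played. Our player pays for its only query and must stay in a finite set. Charging a superposition its expected loss follows the convention used for policies in \cite{Zhong}.

The closest model is that of Buchholz et al.\ \cite{BKS}, where arms are queried in superposition and the rewards are redrawn at each query. They prove that best arm identification then has no quantum speedup. Their oracle XORs a reward bit into one qubit, whereas ours adds the loss to a register. The distinction matters: an addition can be built from two XOR queries to the same loss, but our results do not apply to a single XOR query. To our knowledge, no earlier work obtains full information regret from one paid query on a finite decision set.

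We use several known ideas. Theorem~\ref{thm:cube} uses phase kickback as in \cite{BV,Jordan}. The counter is a von Neumann pointer, which we construct by matching Gram matrices as in quantum query complexity \cite{BSS,BY}. Obtaining a weak rotation from a query of small amplitude goes back to Cleve et al.\ \cite{CGMSY}. Correcting its side effects is related to error corrected metrology \cite{ZJ}. On the classical side we use Dikin ellipsoid exploration \cite{AHR}, the sequential Rademacher relaxation \cite{RSS} and a hybrid regularizer \cite{BCL}.

\section{Algorithms and Regret Bounds}
Throughout, $C$ denotes an absolute constant and $C_r$ a constant depending only on $r$. Their values may change from line to line. We write $\X$ for the convex hull of $K$.

\subsection{Quantum PolyExp}
\algbox{\textbf{Algorithm:} Quantum PolyExp\\
\textbf{Parameters:} Learning rate $\eta\le1$\\
Start from $x_{1,i}=1/2$. In round $t$:
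\begin{enumerate}
\item Put $y_i=(1-\eta^2)x_{t,i}+\eta^2/2$. Draw an integer $k\ge0$ with probability $8/(\pi^2(2k+1)^2)$ and put $\tau=(2k+1)\pi/2$.
\item Query the action state $\bigotimes_i(\sqrt{1-y_i}\ket0+\sqrt{y_i}\ket1)$, with answer state proportional to $\sum_a e^{-\ii\tau a}\ket a$.
\item Measure Pauli $Y$ on each qubit, with outcome $Y_i=\pm1$, and set
$$\tilde l_{t,i}=\frac{(-1)^kY_i}{2\sqrt{y_i(1-y_i)}},\qquad x_{t+1,i}=\frac1{1+\exp(\eta\sum_{r\le t}\tilde l_{r,i})}.$$
\end{enumerate}}
The update is that of PolyExp. Besides preparing the answer register, a round takes $O(n)$ single qubit and arithmetic operations.

\begin{theorem}\label{thm:cube}
On the hypercube with $L_\infty$ losses, Quantum PolyExp with $\eta=1/\sqrt T$ has $\mathcal R_T\le\frac32n\sqrt T$ for every $T$.
\end{theorem}
This matches the $\Omega(n\sqrt T)$ full information lower bound of \cite{PS}.

\subsection{The Quantum Counter}
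A general decision set has no product structure. We replace it by a register that accumulates losses over many rounds and is measured only once.

\begin{lemma}\label{lem:counter}
Let $G=1$ and $0<\gamma\le1/4$. Let $\mu$ be a distribution on $K$, and let $f:K\to\R^n$ satisfy $\|f(x)\|_1\le1$. Put
$$p_i=\E_\mu|f_i|,\qquad s_i=p_i+\|p\|_2(\E_\mu f_i^2)^{1/2}\le2 .$$
There is a procedure that queries, once each and in order, at most $d$ loss functions $\ell_t:K\to[-1,1]\cap\delta\mathbb Z$, with the following properties.
\begin{enumerate}
\item Query $t$ has action distribution $(1-2\gamma)\mathbf 1_{X_t}+2\gamma\mu$, where $X_t\in K$ is arbitrary and may be supplied just before the query.
\item At the end it outputs $Q\in\R^n$, whose law does not depend on the $X_t$. For all $i$ and all integers $r\ge1$,
$$\E Q=\sum_t\E_\mu[f\ell_t],\qquad \Var Q_i\le C(\gamma^{-2}+\gamma d s_i^2),\qquad (\E Q_i^{2r})^{1/(2r)}\le C_r(\gamma^{-1}+ds_i).$$
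\end{enumerate}
\end{lemma}

\subsection{BlockFTRL}
The counter can be read only at the end of a block of rounds. Inside a block we use ordinary bandit estimates, which are discarded once the counter has been read.

The algorithm is defined for $G=1$, and we write $\ell_t(x)$ for the loss of $x$ in round $t$. A \emph{design} is a triple $(\mu,f,M)$, with $\mu,f$ as in Lemma~\ref{lem:counter} and $M$ a matrix. It must satisfy $M\,\E_\mu[f\ell_t]=l_t$ for every possible loss.

\algbox{\textbf{Algorithm:} BlockFTRL\\
\textbf{Parameters:} Convex potentials $\Phi_0,\dots,\Phi_T$ with $-\nabla\Phi_t\in\X$, block length $d$, exploration rate $\gamma$\\
Start from $\theta=0$ and put $\kappa=(1-\gamma)(1-2\gamma)$. For each block $(t_0,t_1]$ of $d$ rounds (the last may be shorter):
\begin{enumerate}
\item Put $y=-\nabla\Phi_{t_1}(\theta)$ and $H=\nabla^2\Phi_{t_1}(\theta)$. Choose a design $(\mu,f,M)$ for $y$ and start a new counter.
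\item In each round $t$ of the block, toss an independent coin.
\begin{enumerate}
\item With probability $\gamma$, play $X_t\sim\mu$ classically and set $\tilde l_t=Mf(X_t)\ell_t(X_t)/\gamma$.
\item Otherwise set $\tilde l_t=0$. Draw $X_t\in K$ with mean $y-\kappa^{-1}H\sum_{t_0<r<t}\tilde l_r$, or with mean $y$ if that point is outside $\X$. Make one query of the counter with this $X_t$.
\end{enumerate}
\item Read $Q$, set $\hat S=MQ/(1-\gamma)$ and update $\theta\leftarrow\theta+\hat S$.
\end{enumerate}}

\begin{theorem}\label{thm:main}
For every game $(K,\LL)$ and every $T\ge2$,
$$\Rf\le\Rq\le\Rf+C\,G\,n^2\,T^{7/15}\log T .$$
The upper bound is attained by BlockFTRL with $\gamma=O(T^{-1/15})$. It also holds if the player is charged for the classical actions $X_t$ instead of for its queries.
\end{theorem}

If some $l\in\LL$ is not constant on $K$, then playing $\pm l$ at random shows that $\Rf=\Omega(\sqrt T)$. So Theorem~\ref{thm:main} implies Proposition~\ref{prop:main}. It also gives regret $O(n\sqrt T+n^3T^{7/15}\log T)$ on \emph{every} subset of $\{0,1\}^n$ with $L_\infty$ losses.

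\section{Comparison of the Classical and Quantum Estimators}
Suppose we want the sum $\sum_t\E_\mu[f\ell_t]$ over $d$ rounds, exploring at rate $\gamma$. Importance weighting has variance of order $d/\gamma$. This variance comes from the random choice of which losses to look at, and it has order $d$ even if every round explores.

The counter makes that choice in superposition, and its variance is $O(\gamma^{-2}+\gamma d)$. The first term is the accuracy of quantum approximate counting \cite{BHMT}, obtained here in one pass and for $n$ sums together. With $\gamma=d^{-1/3}$ the variance is $O(d^{2/3})$. That is negligible next to the variance of order $d$ that an adversary creates by tossing coins, which explains why the leading constant of the regret is preserved.

\section{Lower Bounds}
Superposition of actions is necessary for any advantage, since a bandit player can simulate a query with a classical action. Memory is necessary as well. A player has \emph{no quantum memory} if, after each query, it performs an arbitrary measurement and keeps only the outcome.

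\begin{theorem}\label{thm:lower}
For the $n$ armed bandit with $T\ge n\ge16$, every player with no quantum memory has $\mathcal R_T\ge\sqrt{nT}/60$ on some loss sequence.
\end{theorem}

\section{The $n$ Armed Bandit Case}
Since $\Rf\le\sqrt{2T\log n}$ for $n$ arms, Theorem~\ref{thm:main} gives $\Rq\le\sqrt{2T\log n}+o(\sqrt T)$. An explicit potential shows that the advantage starts almost as soon as the classical bound $\sqrt{nT}$ is nontrivial.

\begin{theorem}\label{thm:mab}
For every $\varepsilon>0$, $n\ge2$ and $T\ge n^{1+\varepsilon}$, BlockFTRL can be tuned so that on the $n$ armed bandit
$$\mathcal R_T\le C_\varepsilon\big(\sqrt T+n^{4/7}T^{3/7}\big)\log T .$$
\end{theorem}
Note that $n^{4/7}T^{3/7}=\sqrt{nT}\,(n/T)^{1/14}$.

\section{Conclusions}
One quantum query per round attains the full information minimax regret, up to lower order terms, on every finite decision set. On the hypercube, the factorization behind PolyExp gives the optimal order without quantum memory.

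Our results concern oblivious adversaries and the additive oracle. Theorems~\ref{thm:main} and~\ref{thm:mab} use continuous workspace registers, and we make no claim about their running time. We do not expect the exponents $7/15$ and $3/7$ to be optimal. In particular, it is open whether $n$ arms allow regret $\tilde O(\sqrt T+n)$.

\section{Proofs}
\subsection{Quantum PolyExp Regret Proof}
\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Here $G=n$, so $e^{-\ii\tau a}$ is well defined modulo $8G$. The answer state is an eigenvector of every shift, and the query multiplies $\ket x$ by $e^{\ii\tau x^\top l_t}$. Qubit $i$ therefore ends in the state $\sqrt{1-y_i}\ket0+e^{\ii\tau l_{t,i}}\sqrt{y_i}\ket1$, and
$$\E[Y_i\mid k]=2\sqrt{y_i(1-y_i)}\,\sin(\tau l_{t,i}).$$
The Fourier series of the triangle wave is
$$u=\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi u}2\qquad(|u|\le1).$$
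Hence $\tilde l_{t,i}$ has conditional mean $l_{t,i}$ given the past.

Fix $i$ and drop it from the notation. By concavity, $y(1-y)\ge\max\{x_t(1-x_t),\eta^2/4\}$. So $|\eta\tilde l_t|\le1$ and $x_t(1-x_t)\tilde l_t^2\le1/4$. Apply $e^{-z}\le1-z+z^2$ to $z=\eta\tilde l_t(X-x_t)$, where $X\sim\mathrm{Bernoulli}(x_t)$. This gives
$$\log(1-x_t+x_te^{-\eta\tilde l_t})\le-\eta x_t\tilde l_t+\eta^2/4 .$$
The left sides sum to $\log\big((1+e^{-\eta\sum_t\tilde l_t})/2\big)$. So for each $x\in\{0,1\}$,
$$\sum_t(x_t-x)\tilde l_t\le\frac{\log2}\eta+\frac{\eta T}4 .$$
Take expectations. Playing $y$ instead of $x_t$ costs at most $\eta^2T/2=1/2$ in total. Each coordinate thus contributes at most $(\log2+\frac14)\sqrt T+\frac12\le\frac32\sqrt T$.
\end{proof}

\subsection{Construction of the Counter}
\begin{proof}[Proof of Lemma~\ref{lem:counter}]
The counter is a register $L^2(\R^n)$ with variable $\xi$. It starts in the state $\phi(\xi)=\prod_i\phi_0(\xi_i)$, where $\phi_0$ is a fixed real, even, smooth function of unit norm, with support in $(-1,1)$. Every operation before the final measurement is controlled on $\xi$. Put $g(x)=\xi^\top f(x)\in[-1,1]$.

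\medskip\noindent\emph{The query.} On $\delta\mathbb Z/8\mathbb Z$, let $\omega_0$ be the uniform state, and let $\omega_\pm(a)=(\mp\ii)^{\lfloor a/2\rfloor}\omega_0(a)$. A shift by $u\in[-2,2]\cap\delta\mathbb Z$ changes $\lfloor a/2\rfloor$ by one on a fraction $|u|/2$ of the points. So
$$\langle\omega_\pm,\omega_\pm(\cdot-u)\rangle=1-|u|/2\pm\ii u/2 .$$
Using a label register with three states, prepare and query
$$\psi_\xi=\sqrt{1-2\gamma}\,\ket{X_t}\ket{\omega_0}\ket0+\sum_{x\in K}\sum_\pm\sqrt{\gamma\mu(x)(1\pm g(x))}\,\ket x\ket{\omega_\pm}\ket\pm .$$
For every $\xi$ this has the required action distribution. For two loss functions $\ell,\ell'$,
\begin{equation}\label{eq:gram}
\langle O_{\ell'}\psi_\xi,O_\ell\psi_\xi\rangle=1-\gamma\,\E_\mu|\ell-\ell'|+\ii\gamma\,\E_\mu[g(\ell-\ell')] .
\end{equation}

\medskip\noindent\emph{A second family with the same Gram matrix.} Work in $L^2$ of the product of $\mu$ and the uniform distribution on $[-1,1]$. Let $\sigma_\ell(x,z)=\operatorname{sign}(\ell(x)-z)$, and regard $g$ and $f_i$ as functions of $(x,z)$. Then
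$$\langle\sigma_{\ell'},\sigma_\ell\rangle=1-\E_\mu|\ell-\ell'|,\qquad m:=\langle g,\sigma_\ell\rangle=\xi^\top b,\quad\text{where } b=\E_\mu[f\ell].$$
Put $c=1-\gamma$, $\alpha=\gamma/c\le1/3$ and $h=\alpha/\big(1+\sqrt{1-\alpha\|g\|^2}\big)$. Then $2h-h^2\|g\|^2=\alpha$. Define
$$\chi_\ell(\xi)=\Big(\sqrt c+\frac{\ii\gamma m}{\sqrt c},\ \ \sqrt\gamma\,(\sigma_\ell-hmg)\Big)\in\mathbb C\oplus L^2 .$$
With $m'$ defined from $\ell'$ in the same way,
$$\langle\chi_{\ell'},\chi_\ell\rangle=c+\ii\gamma(m-m')+\frac{\gamma^2mm'}c+\gamma\big(1-\E_\mu|\ell-\ell'|\big)-\gamma\alpha mm' .$$
The two $mm'$ terms cancel, leaving exactly \eqref{eq:gram}. In particular, $\chi_\ell$ is a unit vector.

Hence there is an isometry, depending on $\xi$ and $X_t$ but not on $\ell$, that sends $O_\ell\psi_\xi$ to $\chi_\ell(\xi)$ for every $\ell$. There are finitely many $\ell$, so Gram--Schmidt gives a choice that is measurable in $\xi$. The player applies it after the query and sets the output aside. After all queries, the joint state is
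$$\Psi(\xi)=\phi(\xi)\bigotimes_t\chi_{\ell_t}(\xi),$$
which does not depend on the $X_t$. The player now measures the commuting observables $Q_i=-\ii\gamma^{-1}\partial_i$, where $\partial_i=\partial/\partial\xi_i$.

\medskip\noindent\emph{One factor.} The second component of $\chi$ is real and $\|\chi\|=1$. Therefore
$$\langle\chi,\partial_i\chi\rangle=\ii\gamma b_i\quad\text{for every }\xi .$$
So $\chi^\perp:=\partial_i\chi-\ii\gamma b_i\chi$ is orthogonal to $\chi$.

Let $\lambda=p_i+|m|\,\|f_i\|$. We have $|\partial_im|=|b_i|\le p_i$ and $\partial_ig=f_i$. The first two derivatives of $\|g\|^2$ in $\xi_i$ are at most $2p_i$ in absolute value, and the others vanish. As a function of $\|g\|^2\in[0,1]$, $h$ has $j$th derivative at most $C_j\gamma$ in absolute value, for every $j\ge0$. So $\|\partial_i^j(hmg)\|\le C_j\gamma\lambda$ for $j\ge1$. It follows that
\begin{equation}\label{eq:factor}
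\|\partial_i^j\chi\|\le C_j\gamma\lambda\quad(j\ge1),\qquad
\|\chi^\perp\|^2=\gamma^2b_i^2\Big(\frac1c-1\Big)+\gamma\|\partial_i(hmg)\|^2\le C\gamma^3\lambda^2 .
\end{equation}
If the coordinates of $\xi\in[-1,1]^n$ are independent and symmetric, Khintchine's inequality gives
\begin{equation}\label{eq:khin}
(\E\lambda^{r})^{1/r}\le C_rs_i .
\end{equation}

\medskip\noindent\emph{Mean and variance.} Index $b,\chi,\chi^\perp$ by the round. The product rule gives
$$\ii\gamma\Big(Q_i-\sum_tb_{t,i}\Big)\Psi=(\partial_i\phi)\bigotimes_t\chi_t+\phi\sum_t\chi_1\otimes\cdots\otimes\chi_t^\perp\otimes\cdots .$$
The right side is orthogonal to $\Psi$, because $\int\phi\,\partial_i\phi=0$. This proves the formula for $\E Q$. Its terms are also pairwise orthogonal at every $\xi$. By \eqref{eq:factor} and \eqref{eq:khin}, $\gamma^2\Var Q_i\le\|\phi_0'\|^2+Cd\gamma^3s_i^2$.

\medskip\noindent\emph{Higher moments.} We have $\E Q_i^{2r}=\gamma^{-2r}\|\partial_i^r\Psi\|^2$. Expand $\partial_i^r\Psi$ by the product rule. At most $C_rd^j$ terms differentiate exactly $j$ of the factors $\chi_t$. Each weight $|\partial_i^k\phi|^2$ is a constant multiple of a symmetric product density. So \eqref{eq:factor}, \eqref{eq:khin} and H\"older's inequality bound the norm of each such term by $C_r(\gamma s_i)^j$. Hence $\|\partial_i^r\Psi\|\le C_r(1+\gamma ds_i)^r$.
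\end{proof}

\subsection{Analysis of the Blocks}
Within a block, write $S_t=\sum_{t_0<r\le t}l_r$, $S=S_{t_1}$ and $\bar x_t=y-HS_{t-1}$. Condition on the history before the block. Then $\E\tilde l_t=l_t$. If $\mu$ has mean $y$ and the fallback in step 2(b) is never used, the mean of the queried action in round $t$ is
\begin{equation}\label{eq:mean}
(1-\kappa)y+\kappa\,(y-\kappa^{-1}HS_{t-1})=\bar x_t .
\end{equation}
Apply Lemma~\ref{lem:counter} given the coins. Averaging over the coins adds at most $\gamma dp_i^2$ to the variance, so
\begin{equation}\label{eq:Q}
\E\hat S=S,\qquad\Var Q_i\le C(\gamma^{-2}+\gamma ds_i^2),\qquad(\E Q_i^{2r})^{1/(2r)}\le C_r(\gamma^{-1}+ds_i).
\end{equation}
Let $D_\Phi(u\|v)=\Phi(u)-\Phi(v)-\nabla\Phi(v)^\top(u-v)$ denote the Bregman divergence.

\begin{lemma}\label{lem:block}
Suppose the $\Phi_t$ are convex and $C^3$, and that
\begin{equation}\label{eq:adm}
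\tfrac12\Phi_t(\theta+l)+\tfrac12\Phi_t(\theta-l)\le\Phi_{t-1}(\theta)\qquad\text{for all }\theta\text{ and all }l\in\LL .
\end{equation}
Suppose also that $|\nabla^3\Phi_t[u,u,u]|\le\epsilon$ everywhere, whenever $u$ is a sum of at most $d$ elements of $\LL$. Then
$$\E\sum_{t=1}^T\bar x_t^\top l_t\le\Phi_0(0)-\Phi_T\Big(\sum_{t=1}^Tl_t\Big)+\sum_{\text{blocks}}\Big(\epsilon+\E D_{\Phi_{t_1}}(\theta+\hat S\,\|\,\theta+S)\Big).$$
\end{lemma}
\begin{proof}
In one block, $\sum_t\bar x_t^\top l_t=y^\top S-\frac12S^\top HS+\frac12\sum_tl_t^\top Hl_t$. Let $\zeta_t$ be independent random signs. Two Taylor expansions at $\theta$, followed by repeated use of \eqref{eq:adm}, give
\begin{align*}
\sum_t\bar x_t^\top l_t+\Phi_{t_1}(\theta+S)&\le\Phi_{t_1}(\theta)+\frac12\sum_tl_t^\top Hl_t+\frac\epsilon6\\
&\le\E_\zeta\Phi_{t_1}\Big(\theta+\sum_t\zeta_tl_t\Big)+\frac\epsilon3\le\Phi_{t_0}(\theta)+\epsilon .
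\end{align*}
Since $\E\hat S=S$, replacing $\Phi_{t_1}(\theta+S)$ by $\E\Phi_{t_1}(\theta+\hat S)$ adds exactly the expected Bregman divergence. Now sum over blocks. The final $\theta$ has mean $\sum_tl_t$, so Jensen's inequality finishes the proof.
\end{proof}

\subsection{BlockFTRL Regret Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $G=1$. Identify the affine hull of $K$ with $\R^n$, decreasing $n$ if necessary. By John's theorem we may assume $B\subseteq\X\subseteq nB$, where $B$ is the Euclidean unit ball. Each loss is now an affine function bounded by $1$ on $\X$. Its constant part does not affect regret, and we write $l$ for its linear part. Thus $\|l\|_2\le1$.

Regret never exceeds $2T$. So we may assume that $T$ exceeds an absolute constant and that $n\le T^{4/15}$. Set
$$d=\lceil T^{1/5}\rceil,\qquad\gamma=T^{-1/15},\qquad\beta=nT^{7/15}.$$

\medskip\noindent\emph{Step 1: a barrier.} The body $\X$ has a $\nu$-self-concordant barrier $F$ with $\nu\le Cn$. Normalize it by $\min F=0$. Let $\|v\|_x=(v^\top\nabla^2F(x)v)^{1/2}$, with dual norm $\|\cdot\|_x^*$. We use three standard facts; see \cite[Chapter 2]{NN} and \cite[Section 4.1]{Nes}.
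\begin{enumerate}
\item[(a)] If $\|v\|_x\le1$ then $x+v\in\X$. If $r=\|x'-x\|_x<1$, then $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within a factor $1/(1-r)$.
\item[(b)] For interior points $x,x'$ and $r=\|x'-x\|_x$, we have $(\nabla F(x')-\nabla F(x))^\top(x'-x)\ge r^2/(1+r)$.
\item[(c)] If $x+B/T\subseteq\X$, then $F(x)\le\nu\log(1+2nT)$ and $\|v\|_x\le(1+3\nu)T\|v\|_2$.
\end{enumerate}
Fact (c) applies on $\X'=(1-1/T)\X$. By (a), $\|l\|_x^*\le1$ for $l\in\LL$, and $\|u\|_x^*\le n\|u\|_2$ for all $u$.

\medskip\noindent\emph{Step 2: the potentials.} Define
$$W_T(\theta)=\max_{x\in\X'}(-x^\top\theta),\qquad W_{t-1}(\theta)=\max_{l\in\LL}\frac{W_t(\theta+l)+W_t(\theta-l)}2 .$$
Consider the adversary who plays the maximizing $l$ with a fresh random sign in each round. It is oblivious, and every player has expected loss zero against it. Hence $W_0(0)\le\Rf$.

By induction, $W_t$ is convex and $W_t(\theta+u)\le W_t(\theta)+W_T(u)$. So $W_t(\theta)=\max_{x\in\X'}\{-x^\top\theta-\Omega_t(x)\}$ for a closed convex function $\Omega_t$ with domain in $\X'$. Add the barrier to this regularizer:
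$$U_t(\theta)=\max_{x\in\X'}\{-x^\top\theta-\Omega_t(x)-\beta F(x)\}=\inf_z\{W_t(\theta-z)+\beta F^\star(-z/\beta)\}.$$
Here $F^\star$ is the conjugate of $F$, and the equality is Fenchel duality. The second form shows that $U_t$ inherits \eqref{eq:adm} from $W_t$, by using the same $z$ on both sides.

Finally let $\Phi_t(\theta)=\E U_t(\theta+Z)$. The coordinates of $Z$ are independent, each being $\beta/(100n^{3/2})$ times a variable with density $\phi_0^2$. So $\|Z\|_2\le\beta/(100n)$. The $\Phi_t$ are smooth and convex, satisfy \eqref{eq:adm}, and have $-\nabla\Phi_t\in\X'$. By (c) and Jensen's inequality,
\begin{equation}\label{eq:ends}
\Phi_0(0)\le\Rf+\beta,\qquad-\Phi_T\Big(\sum_tl_t\Big)\le\min_{x\in K}\sum_tx^\top l_t+2+\beta\nu\log(1+2nT).
\end{equation}

\medskip\noindent\emph{Step 3: smoothness.} Let $x(\theta)=-\nabla U_t(\theta)$ be the unique maximizer in the definition of $U_t$. Put $x=x(\theta)$ and $r=\|x(\theta+u)-x\|_x$. Monotonicity of $\partial\Omega_t$ and (b) give $\beta r^2/(1+r)\le r\|u\|_x^*$. Thus $r\le2\|u\|_x^*/\beta$ whenever $\|u\|_x^*\le\beta/2$. In particular $\nabla U_t$ is Lipschitz. Letting $u\to0$ gives, for almost every $\theta$,
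\begin{equation}\label{eq:hessU}
0\preceq\nabla^2U_t(\theta)\preceq\beta^{-1}\nabla^2F(x(\theta))^{-1}.
\end{equation}

Let $y=-\nabla\Phi_t(\theta)=\E\,x(\theta+Z)$. Since $\|Z\|_x^*\le\beta/100$, we have $\|y-x\|_x\le1/50$. If $\|u\|_y^*\le\beta/20$, then $\|u+Z\|_x^*\le\beta/16$, and so $\|x(\theta+u+Z)-x\|_x\le1/8$. By (a) and \eqref{eq:hessU},
\begin{equation}\label{eq:hess}
\nabla^2\Phi_t(\theta+u)\preceq\frac2\beta\nabla^2F(y)^{-1}\qquad\text{whenever }\|u\|_y^*\le\beta/20 .
\end{equation}

Now let $u$ be a sum of at most $d$ losses. By \eqref{eq:hessU}, $0\le u^\top\nabla^2U_t\,u\le d^2/\beta$ almost everywhere. The derivative of the density of $Z$ in direction $u$ has $L^1$ norm at most $Cn^{3/2}\|u\|_1/\beta\le Cn^2d/\beta$. Putting the third derivative on the density, we see that Lemma~\ref{lem:block} applies with $\epsilon=Cn^2d^3/\beta^2$.

\medskip\noindent\emph{Step 4: the design.} Let $A=\nabla^2F(y)^{1/2}$. By (a), the points $y\pm A^{-1}e_i$ are the means of distributions $\mu_i^\pm$ on $K$. Take
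$$\mu=\frac1{2n}\sum_i(\mu_i^++\mu_i^-),\qquad f_i=\frac{\mu_i^+-\mu_i^-}{2n\mu},\qquad M=nA,$$
with $f=0$ where $\mu=0$. Then $\mu$ has mean $y$, $\|f(x)\|_1\le1$, and $\E_\mu[f\ell_t]=A^{-1}l_t/n$. So this is a design.

Also $\|Mv\|_y^*=n\|v\|_2$ for all $v$, which gives $\|\tilde l_t\|_y^*\le n/\gamma$. By \eqref{eq:hess},
$$\Big\|\kappa^{-1}H\sum_r\tilde l_r\Big\|_y\le\frac{2dn}{\kappa\gamma\beta}\le CT^{-1/5}\le1 .$$
So the fallback is never used, and \eqref{eq:mean} holds.

\medskip\noindent\emph{Step 5: the error of the counter.} Let $N=\|\hat S-S\|_y^*$. By \eqref{eq:Q} and $s_i\le2$,
$$\E N^2\le Cn^3T^{2/15},\qquad(\E N^{20})^{1/20}\le Cn^{3/2}d\le C\beta T^{-2/15}.$$
We have $\|S\|_y^*\le d\le\beta/40$. So if $N\le\beta/40$, then \eqref{eq:hess} bounds the Bregman divergence in Lemma~\ref{lem:block} by $N^2/\beta$.

In every case the divergence is at most $2n\|\hat S-S\|_2$, which is at most $Cn^2TN$ by (c). By the bound on the twentieth moment, the event $N>\beta/40$ contributes at most $Cn^2T\cdot\beta T^{-8/3}$ per block. Over all blocks this is at most $C\beta$.

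\medskip\noindent\emph{Step 6: summing up.} There are at most $2T/d$ blocks. Lemma~\ref{lem:block} and \eqref{eq:ends} give
$$\mathcal R_T\le\Rf+C\Big(\beta n\log T+\frac{n^2Td^2}{\beta^2}+\frac{n^3T^{17/15}}{d\beta}\Big)\le\Rf+Cn^2T^{7/15}\log T .$$
The classical action $X_t$ has conditional mean $y-HS_{t-1}/(1-2\gamma)$. Charging for it adds, in each block,
$$\frac{2\gamma}{1-2\gamma}\Big(\frac12\sum_tl_t^\top Hl_t-\frac12S^\top HS\Big)\le\frac{4\gamma d}\beta .$$
The total addition is $O(T^{7/15})$.
\end{proof}

\appendix
\section{Supplementary Proofs}
\subsection{Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta=\frac1{16}\sqrt{n/T}$. Under $P_0$, all $l_{t,i}$ are independent uniform signs. Under $P_j$, the signs $l_{t,j}$ instead have mean $-\Delta$. We include the player's classical randomness in its history, and we purify its query states.

Consider one query $\psi$ that puts probability $q$ on arm $j$. The coordinates other than $j$ act by a commuting unitary with the same law under $P_0$ and $P_j$. We absorb it into the measurement. Write $O_{\pm e_j}\psi=u\pm v$. Then
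$$\|u\|^2+\|v\|^2=1,\qquad\operatorname{Re}\langle u,v\rangle=0,\qquad\|v\|^2\le q .$$
If the sign has mean $m$, the averaged output state has the purification
$$(u+mv)\ket0+\sqrt{1-m^2}\,v\ket1 .$$
The inner product of the purifications for $m=0$ and $m=-\Delta$ has real part $\|u\|^2+\sqrt{1-\Delta^2}\,\|v\|^2\ge1-\Delta^2q$. So for any measurement, the two outcome distributions have Hellinger affinity $\int\sqrt{dP_0\,dP_j}\ge1-\Delta^2q$.

Stop the game just before $\sum_tq_t(e_j)$ would exceed $8T/n$. This decision is determined by the classical history. By backward induction, using $(1-a)(1-b)\ge1-a-b$, the stopped histories have affinity at least $1-8\Delta^2T/n=1-1/32$. Their total variation distance is therefore at most $1/4$.

Choose $j$ such that $\sum_tq_t(e_j)$ has mean at most $T/n$ under $P_0$. The game is then stopped with probability at most $1/8$ under $P_0$, and hence at most $3/8$ under $P_j$. If it is not stopped, the other arms receive total probability at least $T/2$. So the expected regret under $P_j$ is at least $\frac58\cdot\frac{\Delta T}2\ge\sqrt{nT}/60$.
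\end{proof}

\subsection{The $n$ Armed Bandit Case}
\begin{proof}[Proof of Theorem~\ref{thm:mab}]
Let $\rho=(T/n)^{1/7}$, so that $\rho\ge T^{\varepsilon/(7+7\varepsilon)}$. We may assume that $T$ is large in terms of $\varepsilon$. Set $\gamma=1/4$, $d=\lceil n\rho\rceil$ and $1/\eta=\sqrt T+n\rho^3$. Let $\Phi_t=\Phi+\eta(T-t)/2$, where
$$\Phi(\theta)=\max_{x\in\X}\Big\{-x^\top\theta-\frac1\eta\sum_j\Big(x_j\log x_j-\frac1n\log x_j\Big)\Big\}.$$
Then $\Phi(0)\le\eta^{-1}\log n$. Mixing the best arm with weight $1/T$ of the uniform distribution shows that
$$-\Phi\Big(\sum_tl_t\Big)\le\min_j\sum_tl_{t,j}+2+\eta^{-1}\log(nT).$$

\medskip\noindent\emph{Derivatives.} Let $x$ be the maximizer. Put $w(z)=\eta nz^2/(1+nz)$, $w_j=w(x_j)$ and $\bar u=\sum_jw_ju_j/\sum_jw_j$. Differentiating the optimality conditions gives
$$(\nabla^2\Phi\,u)_j=w_j(u_j-\bar u),\qquad\nabla^3\Phi[u,u,u]=-\sum_jw_j\,w'(x_j)(u_j-\bar u)^3 .$$
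We have $w_j\le\eta x_j$ and $0\le w'\le\eta$. So \eqref{eq:adm} holds, and Lemma~\ref{lem:block} applies with $\epsilon=8\eta^2d^3$.

Define the norm $[u]_x=\max_j|u_j|w_j/x_j$. Convexity of $w$ gives $\sum_jw_j\ge\eta/2$. Hence $|\bar u|\le2[u]_x/\eta$, and
\begin{equation}\label{eq:mabstab}
|(\nabla^2\Phi\,u)_j|\le3x_j[u]_x .
\end{equation}
Suppose $[u]_y\le1/10$, and move from $\theta$ to $\theta+u$ in unit time. As long as all ratios $x_j/y_j$ lie in $[1/2,2]$, we have $[u]_x\le1/5$. Each $\log x_j$ then moves at speed at most $3/5<\log2$, so the ratios never leave that interval. Therefore
\begin{equation}\label{eq:mabhess}
\nabla^2\Phi(\theta+u)\preceq4\operatorname{diag}(w(y_j))\qquad\text{whenever }[u]_y\le1/10 .
\end{equation}

\medskip\noindent\emph{The design.} Take
$$\mu_j=\Big(1-\frac1T\Big)y_j+\frac1{nT},\qquad p_j=\min\Big\{\mu_j,\frac1n\Big\},\qquad f(e_j)=\frac{p_j}{\mu_j}e_j,\qquad M=\operatorname{diag}(1/p_j).$$
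Since $\|p\|_2^2\le1/n$ and $\mu_j\ge y_j/2$, we have
$$s_j^2\le4p_j/n\le4/n^2,\qquad w(y_j)/y_j\le2\eta np_j,\qquad y_j/p_j\le2+ny_j .$$
In particular $[Mv]_y\le2\eta n\|v\|_\infty$. The difference between $\mu$ and $y$ costs at most $2$ over the whole game.

By \eqref{eq:mabstab}, the fallback is used only if $[\sum_r\tilde l_r]_y>1/8$. In that case, for some $j$, the sum of $f_j(X_r)$ over the classical rounds of the block exceeds $1/(64\eta n)\ge\rho^3/64$. This is a sum of independent $[0,1]$ variables with total mean at most $d/n\le2\rho$. By Chernoff's bound, the event has probability at most $n\exp(4\rho-\rho^3/64)$. Its effect on the loss in \eqref{eq:mean} is bounded by a polynomial in $T$. So fallbacks cost $O(1)$ in total.

\medskip\noindent\emph{The error of the counter.} We have $[S]_y\le\eta d\le1/10$ and $[\hat S]_y\le3\rho^{-3}\|Q\|_\infty$. By \eqref{eq:Q} and \eqref{eq:mabhess}, the event $\|Q\|_\infty\le\rho^3/30$ contributes to the expected Bregman divergence at most
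$$2\sum_jw(y_j)\Var\hat S_j\le C\eta n\sum_j\frac{y_j}{p_j}\Big(1+\frac{dp_j}n\Big)\le C\eta(n^2+d).$$
By \eqref{eq:Q}, the complementary event has probability at most $C_rn\rho^{-4r}$. The divergence is always at most $2\|\hat S-S\|_\infty$, whose second moment is polynomial in $T$ because $p_j\ge1/(nT)$. Choose $r$ large in terms of $\varepsilon$. By Cauchy--Schwarz, this event then contributes $O(1)$ over all blocks.

Lemma~\ref{lem:block} now gives
$$\mathcal R_T\le C_\varepsilon\Big(\frac{\log T}\eta+\eta T+\frac{\eta Tn^2}d+\eta^2Td^2\Big).$$
We have $\eta T\le\sqrt T$. Since $T=n\rho^7$, the last two terms are $O(n\rho^3)$. Finally, $n\rho^3=n^{4/7}T^{3/7}$.
\end{proof}

\end{document}
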